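# Exact Sample Complexity of $M$-wise Data for Top-$K$ Ranking at Every Dynamic Range

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recovery of the $K$ best of $n$ items from Plackett–Luce rankings of random groups of $M$ items. Jang, Kim, Suh and Oh showed that the sample complexity is proportional to $1/M$, up to constants, when the comparison hyper-graph is dense and the ratio $b$ of the largest score to the smallest is bounded. For small score gaps, we determine the sample complexity on sparse hyper-graphs for every $3\le M<n$, every $K$ and every $b$, including $b=\infty$. We identify when the threshold is sharp and give its exact leading constant in that case. A polynomial-time algorithm attains it. The $1/M$ law turns out to be special to small ranges. For large $b$, the sample size can scale as $M^{-2}$, $M^{-3/2}(\log M)^{-1/2}$ or $(M\log M)^{-1}$, depending on $K$.

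## 1 Introduction

Races, online games and annotation tasks all produce orderings of a few items at a time. Often one wants only the set of the $K$ best items, and needs to know how many orderings to collect and how much is gained by making them longer.

Jang, Kim, Suh and Oh [1] answered this in the Plackett–Luce (PL) model: the required number of $M$-wise rankings has order $n\log n/(M\Delta_K^2)$, where $\Delta_K$ is the gap at the top-$K$ boundary. Their constants are unspecified. Their sufficient condition needs each item to lie in at least order $\sqrt{\binom{n-1}{M-1}\log n}$ distinct groups. They also need all scores to be within a constant factor of each other.

**Main contributions.** We improve the result in all three respects. Theorems 1 and 2 give necessary and sufficient conditions that meet at an explicit sample size $N^*$, with $M$, $K$ and the dynamic range $b$ allowed to depend on $n$. For bounded $b$ and a bounded number of repetitions, order $\log n$ groups per item are enough, and Corollary 2 gives the exact constant in the theorem of [1].

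Corollary 1 evaluates $N^*$ for all $b$, up to absolute constants. It has been suggested that screening reduces a growing range to a bounded one [1, 5]. Our lower bound shows that no such reduction can preserve the sample complexity. With no bound on the range, $N^*$ has order $(n\log n/M+n^2/M^2)/\Delta^2$, where $\Delta$ is the logarithmic gap.

**Related work.** For $M=2$ and bounded range, the optimal order is due to Chen and Suh [2]. Chen, Fan, Ma and Wang [3] attained it with the spectral method alone and with the regularized MLE alone. The closest result to ours is that of Chen, Gao and Zhang [4], who found the exact constant in that setting, including the factor $(\sqrt{\log K}+\sqrt{\log(n-K)})^2$. Their converse assumes order $\log^8 n$ repetitions per pair.

For bounded $M$ and bounded range, [5, 7] prove entrywise bounds and asymptotic normality at polylogarithmic degree, and [6] treats spectral estimators. These works do not give the exact top-$K$ threshold. For pairwise data with growing range, sufficient conditions appear in [3, 8]. Borda counting is analyzed in [11, 12], and adaptively chosen groups in [10].

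We borrow several ideas. Following a preliminary estimate by a coordinate-wise likelihood step comes from [2]. Dividing items into groups of similar strength to handle a large range comes from the full-ranking algorithm of [9]. The exponential-clock description of the model is classical [15], and our last statistic is the partial-likelihood score of Cox [14].

## 2 Problem Formulation

**Notation.** The constants $c,C$ and those hidden in $\lesssim,\asymp,O(\cdot)$ are absolute unless a subscript says otherwise. We write $\sigma(t)=1/(1+e^{-t})$, $H_r=\sum_{j\le r}1/j$ and $\operatorname{osc}_G u=\max_G u-\min_G u$.

**Comparison model and assumptions.**

*Preference scores.* Item $i$ has score $w_i=e^{\theta_i}$. For the analysis, number the items so that $w_1\ge\dots\ge w_n$, and rescale so that $w_K=1$. Items $1,\dots,K$ are *top* and the others *bottom*, where $1\le K<n$. For $1<e^\Delta\le b\le\infty$, let $\Omega(\Delta,b)$ consist of all relabelings of vectors with
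$$\log(w_K/w_{K+1})\ge\Delta,\qquad w_1/w_n\le b.$$

*Comparison model.* As in [1], each $M$-subset of $[n]$ is a hyper-edge independently with probability $p$.

*$M$-wise comparisons.* Each hyper-edge yields $L$ independent rankings. In each ranking, the items carry independent exponential clocks of rates $w_i$ and are listed in the order in which they ring. Put
$$m=M-1,\qquad D=\tbinom{n-1}{M-1},\qquad d=Dp,\qquad \lambda=dL,\qquad N=\tbinom nM pL=n\lambda/M.$$
Thus $d$ is the expected degree and $N$ is the expected sample size.

**Performance metric and goal.** Let $P_e^*$ be the minimax probability, over $\Omega(\Delta,b)$, of not returning the top set. We ask how large $N$ must be for $P_e^*\to0$.

## 3 Main Results

Let $T_1<T_2$ be the first two points of a unit-rate Poisson process, and let $g(x)=e^{-xT_1}-e^{-xT_2}$. For $1\le k\le K$ and $1\le k'\le n-K$, define
$$J(k,k')=\inf_{0<y\le1\le x\le by}\left\{1-\mathbb E\left(1-\frac{(K-k)g(x)+(k+k'-1)g(1)+(n-K-k')g(y)}{n-1}\right)^{m}\right\}.\tag{1}$$
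This measures the worst-case information that one ranking carries about a boundary item, when $k$ top items and $k'$ bottom items sit at the boundary. Set $J=J(1,1)$ and
$$\Lambda(k,k')=\big(\sqrt{\log k}+\sqrt{\log k'}\big)^2,\qquad \Gamma=\max_{k,k'}\frac{\Lambda(k,k')}{J(k,k')},\qquad N^*=\frac{2n\,\Gamma}{M\Delta^2}.\tag{2}$$

The necessary condition holds for every design.

**Theorem 1.** *Fix $\epsilon\in(0,1)$. Let $n\to\infty$ and $\Delta\to0$, with $M,K,b,p,L$ arbitrary.*

*(a) If $N\le(1-\epsilon)N^*$, or if $\lambda J\Delta^2$ is bounded, then $\liminf P_e^*>0$.*

*(b) If $N\le(1-\epsilon)N^*$, $\Gamma J\to\infty$ and $dJ\to\infty$, then $P_e^*\to1$.*

For the sufficient condition, put $\ell=\min\{b,\log n\}$ and assume
$$2\le M\le n-1,\qquad \log L\le n^{1/4},\qquad b\le n^{1/4}\ \text{ if } M=2,\tag{3}$$
$$dJ\ge C_\epsilon\,\ell^2(\ell+\log L)\log n.\tag{4}$$

**Theorem 2.** *For each $\epsilon\in(0,1)$ there are $C_\epsilon$ and $n_\epsilon$ with the following property. If $n\ge n_\epsilon$, (3) and (4) hold, and $N\ge(1+\epsilon)N^*$, then on every vector in $\Omega(\Delta,b)$ Algorithm 1 errs with probability at most*
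$$n^{-2}+2\exp(-c\epsilon^2\lambda J\Delta^2).$$

Note that $\lambda J\Delta^2=2\Gamma J\cdot N/N^*$. So under (3) and (4), as $\Delta\to0$, the error jumps from one to zero at $N^*$ whenever $\Gamma J\to\infty$. If $\Gamma J$ is bounded, the error vanishes exactly when $N/N^*\to\infty$.

**Corollary 1 (every range).** *Let $n\ge3$, $a_+=\log(1+MK/n)$, $a_-=M(n-K)/n$ and*
$$\nu=2+\frac nM\left(\frac{a_++a_-}{b}+\sqrt{\frac{a_+a_-}{b}}\right).$$
*Then $J\asymp\min\{1,M\nu/n\}$, $\Gamma J\asymp\log\nu+J\log n$, and*
$$N^*\asymp\frac1{\Delta^2}\left(\frac{n\log n}{M}+\frac{n^2}{M^2}\cdot\frac{\log\nu}{\nu}\right).$$

**Corollary 2 (the setting of [1]).** *Fix $1<b<\infty$. Then $\Gamma\sim\Lambda(K,n-K)/J$. If the gap condition is instead $(w_K-w_{K+1})/w_1\ge\Delta_K$, with $\Delta_K\to0$, then under (3) and (4) the minimax error jumps from one to zero at*
$$N=\frac{2n\big(\sqrt{\log K}+\sqrt{\log(n-K)}\big)^2}{M\,\Delta_K^2\,J(K,1)}.$$

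### 3.1 Algorithm description

Let $\delta$ be a sufficiently small absolute multiple of $\epsilon$. Set
$$\eta=\frac{\delta}{\sqrt L},\qquad \rho=\frac{\delta J}{\ell^2},\qquad q=\frac{\log n}{\delta^3\rho D},\qquad \gamma=10^{-3},\qquad \tau=3\sqrt{\log n},$$
and $t_1=1+\lceil\log_2\min\{b,n\}\rceil$, $t_2=\lceil\log_2(1/\eta)\rceil$, $t_0=t_1+t_2+1$. Since $t_0=O_\delta(\ell+\log L)$, condition (4) ensures that $t_0q\le\delta p$. For $G\subseteq[n]$, write $m_G=m|G|/(n-1)$ and $\pi(G)=\min\{1,m_G\}$.

We repeatedly use a centered Borda count $\hat\beta(i)$, defined for a set $G$, a vector $v\in\mathbb R^G$ and $i\in G$. In each hyper-edge $e\ni i$ of the current batch that meets $G\setminus\{i\}$, pick a uniform partner $j\in e\cap G\setminus\{i\}$. Record the fraction of its $L$ rankings with $i\succ j$, minus $\sigma(v_i-v_j)$. Then $\hat\beta(i)$ is $1-1/|G|$ times the average record, or zero if there are no records.

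**Algorithm 1.**

0. **Split.** Give each hyper-edge, independently, the label $t\in[t_0]$ with probability $q(1-q)^{t-1}/p$. Unlabeled hyper-edges form the main batch. Each round of Steps 1–3 uses the next labeled batch.

1. **Group.** Start with the family $\{[n]\}$ and repeat $t_1$ times. For each current $G$, compute $\hat\beta$ with $v=0$. Replace $G$ by the overlapping sets $\{i\in G:3h\gamma\le\hat\beta(i)<3(h+2)\gamma\}$, $h\in\mathbb Z$. Discard the sets with $\pi<\rho$.

2. **Refine.** For each remaining $G$, start from $v=0$ and perform $t_2$ rounds of $v\leftarrow v+4\hat\beta$. Then shift $v$ so that $\max_G v=0$.

3. **Calibrate.** For each $G$, $i\notin G$ and $r\in[m]$, consider the hyper-edges $e\ni i$ that meet $G$. Let the panel $P_e$ be the first $\min\{r,|e\cap G|\}$ members of $e\cap G$ in a fixed order. Let $X$ count the rankings in which a panel member precedes $i$. Let $Y$ be the sum of $r^{-1}\sum_{j\in P_e}e^{v_j}$ over the remaining rankings. Put
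$$f^-=\log r+2\log\frac{(\sqrt Y-\tau)_+}{\sqrt X+\tau},\qquad f^+=\log r+2\log\frac{\sqrt Y+\tau}{(\sqrt X-\tau)_+},$$
with infinite values allowed. Let $\mathcal Z$ be the set of $z\in\mathbb R^n$ such that, for all these $G,i,r$ and all $j\in G$,
$$\operatorname{osc}_G(z-v)\le\eta,\qquad f^--\eta\le z_i-z_j+v_j\le f^++\eta.$$

4. **Screen.** Take $z\in\mathcal Z$, declaring failure if there is none. Let $i_0$ have its $K$th largest coordinate. Accept $i$ if $z_i>z_{i_0}+12\eta$, and reject $i$ if $z_i<z_{i_0}-12\eta$. The other items form the candidate set $\mathcal C$. The reference set $\mathcal R$ consists of $\mathcal C$ and all $j$ for which $z'_j-z'_{i_0}$ varies by at most $24\eta$ over $z'\in\mathcal Z$. Put $\hat\theta_j=0$ on $\mathcal C$ and $\hat\theta_j=z_j-z_{i_0}$ on $\mathcal R\setminus\mathcal C$.

5. **Score.** Restrict each main ranking to $\mathcal R$. For $i\in\mathcal C$, let $S_i$ be the sum, over the rankings containing $i$, of
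$$\hat\xi_i=1-\sum_{j\succeq i}\Big(\sum_{l\preceq j}e^{\hat\theta_l}\Big)^{-1}.$$
Output the accepted items, completed to size $K$ by the candidates with the largest $S_i$.

The sets in any round have total size at most $n2^{t_1}\le4n^2$. The set $\mathcal Z$ is defined by difference constraints, so Step 4 is a shortest-path computation. The running time is therefore polynomial in $n$ and the data size. In the definition of $\rho$, one may replace $J$ by its explicit order from Corollary 1. Only constants change.

### 3.2 Proof outline

Let $I(w)$ be the Fisher information about $\theta_K$ in one ranking of a uniform $M$-set containing item $K$. Let the window $\mathcal W=\{i:|\theta_i|\le24\eta\}$ contain $k$ top items and $k'$ bottom items. Theorem 2 follows from a bound for each individual score vector.

**Theorem 3.** *Assume (3), (4), $n\ge n_\epsilon$, $w\in\Omega(\Delta,b)$ and $\lambda J\Delta^2\ge1$. If $k'=0$, the error probability is at most $n^{-2}$. Otherwise, for every $t\in[0,1]$, it is at most*
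$$n^{-2}+ke^{-t^2Q}+k'e^{-(1-t)^2Q},\qquad Q=(1-C\delta)\lambda I(w)\Delta^2/2.$$

When $b$ is large, some scores cannot be estimated at this sample size. Steps 1–4 estimate enough of them to retain almost all the information at the boundary. To state this, let $e$ be a uniform $M$-set containing $i$. Let $\Phi_i(B)$ be the probability that the clock of some item in $e\cap B\setminus\{i\}$ rings in $(T_1,T_2)$. This is subadditive in $B$, and $I(w)=\Phi_K([n])$ by Lemma 5 below.

**Theorem 4.** *Assume (3), (4) and $n\ge n_\epsilon$. With probability at least $1-n^{-3}$:*

*(i) accepted items are top, rejected items are bottom, and $\mathcal C\subseteq\mathcal W$;*

*(ii) $|\hat\theta_j-\theta_j|\le36\eta$ for all $j\in\mathcal R$;*

*(iii) $\Phi_i([n]\setminus\mathcal R)\le C\delta J$ for all $i$.*

The accuracy $\eta$ may be much coarser than $\Delta$. It suffices because all candidates receive the same estimate, so the resulting bias cancels when two candidates are compared.

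### 3.3 Discussion

*Dependence on $M$.* For $M,b\le n^{1/4}$, Corollary 1 shows that $N^*$ has order $n\log n/(M\Delta^2)$ times the following factor.

| $K=1$ | $K=\lfloor n/2\rfloor$ | $K=n-1$ |
|---|---|---|
| $1+b/M$ | $1+\sqrt{b/(M\log M)}$ | $1+b/\log M$ |

Long rankings thus help much more in finding the best item than the worst.

*The constant for bounded range.* For $M=2$, the identity $\mathbb Eg(x)=x/(1+x)^2$ turns Corollary 2 into the threshold of [4]. As $b\to1$, $J$ tends to $1-H_M/M$, the factor in the Cramér–Rao bound of [13]. As $M\to\infty$ with $b$ fixed, $J\to1$.

*Sparse regimes.* For bounded $b$, (4) reads $d\ge C_{\epsilon,b}\log n\,\log(2L)$. Under (3), this follows for large $n$ from the density assumption of [1], which forces $d\gtrsim\sqrt{n\log n}$.

The sample complexity in [1] is an infimum over $(p,L)$. For that quantity, (4) costs nothing when $3\le M<n$ and $e^{-n^{1/5}}\le\Delta=o(\ell^{-2})$. Indeed, take $L=\lceil N/\binom nM\rceil$ with $N=(1+\epsilon)N^*$. If $L=1$, then $dJ\ge2\Gamma J/\Delta^2\gtrsim\log n/(\ell\Delta^2)$. If $L>1$, then $p\ge1/2$ and $dJ\gtrsim n$. In both cases (3) and (4) hold.

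*Limits of the result.* We do not find the exact constant for gaps of constant size. For growing $b$ and $\Delta\gtrsim\ell^{-2}$, condition (4) can exceed $N^*$ by a factor $O_\epsilon(\ell^4)$. For $M=2$, the upper bound needs $b\le n^{1/4}$. We make no claim about Rank Centrality.

## 4 Conclusion

For small gaps, the sample complexity of top-$K$ ranking from $M$-wise data is given by (2). The formula balances two effects: items near the boundary create more chances of error, but they also serve as references for one another. The exact threshold at constant gaps and arbitrary range is not settled here.

---

# Supplementary Material

## Organization of Proofs

Section A derives Theorem 2 from Theorem 3, and Section B derives Theorem 3 from Theorem 4. Section C proves Theorem 4. Sections D and E prove Theorem 1 and the corollaries. All of them use Lemmas 5–7 on Fisher information, which are proved independently in the Appendix (Section F). In Sections A–C, $\delta$ is small and $n$ is large in terms of $\delta$.

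## A Proof of Theorem 2

We may assume $\lambda J\Delta^2\ge1$, since otherwise the bound is trivial. By Theorem 3 we may also assume $k'\ge1$. Move all scores in $\mathcal W$ to $1$. Lemmas 5(c) and 7 give
$$I(w)\ge e^{-96\eta}J(k,k')\ge J/2.\tag{5}$$
Since $\lambda\Delta^2\ge2(1+\epsilon)\Gamma$, we get $Q\ge(1+\epsilon/2)\Lambda(k,k')$ and $Q\gtrsim\lambda J\Delta^2$.

Put $a=(\sqrt Q-\sqrt{\Lambda(k,k')})/2$, so that $a\ge\epsilon\sqrt Q/12$. Choose $t$ with $t\sqrt Q=\sqrt{\log k}+a$. Then $(1-t)\sqrt Q=\sqrt{\log k'}+a$, and each of the last two terms in Theorem 3 is at most $e^{-a^2}$. ∎

## B Proof of Theorem 3

**Outline:** We show that the gap between the means of $S_i$ and $S_j$, and the fluctuations of each, are governed by the same quantity $I=I(w)$.

**Proof:** If $k'=0$, Theorem 4(i) suffices. Let $k'\ge1$. Then $\Delta\le24\eta$ and (5) holds.

For $i\in\mathcal W$, sum the information about $\theta_i$ in one full ranking over the labeled hyper-edges containing $i$. The terms are independent and lie in $[0,1]$. By Lemma 5(c), the sum has mean at most $2t_0qDI$. Since $qDI\ge\delta^{-3}\log n$, Chernoff's bound shows that all these sums are at most $4t_0qDI$, with probability at least $1-n^{-3}$.

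Condition on the labeled data and Steps 1–4, and assume this event and the conclusions of Theorem 4. Each unlabeled $M$-set is now in the main batch independently, with a common probability $p'\in[(1-\delta)p,p]$. Put $\kappa=p'DLI$.

*Information.* Let $i\in\mathcal C$ and $e\ni i$. The ranking of $e\cap\mathcal R$ is a PL ranking. Let $\xi_i$ be the derivative of its log-likelihood in $\theta_i$, and let $I_e=\mathbb E\xi_i^2$. The statistic $\hat\xi_i$ is the same derivative evaluated at $\hat\theta$. Lemma 5 provides a variable $W$ with
$$|\xi_i|\le W,\qquad|\hat\xi_i-\xi_i|\le C\eta W,\qquad \mathbb EW^l\le l!\,4^lI_e\quad(l\ge1).\tag{6}$$
In particular, $\mu_e=\mathbb E\hat\xi_i$ satisfies $|\mu_e|\le C\eta I_e$. By Lemma 5(c), Theorem 4(iii) and (5),
$$D^{-1}\sum_{e\ni i}I_e=(1+O(\delta))I,\tag{7}$$
where the sum is over all $M$-sets containing $i$. This stays true if candidates' log-scores are moved within $[-24\eta,24\eta]$.

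*Means.* Let $i,j\in\mathcal C$, with $i$ top and $j$ bottom. Hold $\mathcal R$ and $\hat\theta$ fixed. Let $F(s,t)$ be the mean of $\hat\xi_i$ on a uniform $M$-set $e\ni i$ when $(\theta_i,\theta_j)=(s,t)$. Since $\hat\theta_i=\hat\theta_j$, the corresponding mean of $\hat\xi_j$ is $F(t,s)$. By (6) and (7),
$$\partial_sF=\mathbb E\hat\xi_i\xi_i\ge(1-C\delta)I.$$

Also $\partial_tF=\mathbb E\hat\xi_i\xi_j$, where $\xi_j=0$ if $j\notin e$. The mixed derivative of the PL log-likelihood is a sum of nonnegative terms $w_iw_j/(\text{remaining score})^2$. Hence $\mathbb E\xi_i\xi_j\le0$. Every information is at most one, so Cauchy–Schwarz on each $e\ni j$ gives
$$\partial_tF\le C\eta\,\mathbb P(j\in e)=C\eta\,\frac m{n-1}\lesssim\eta I,$$
by Lemma 7(c). Integrating along the segment from $(\theta_j,\theta_i)$ to $(\theta_i,\theta_j)$,
$$F(\theta_i,\theta_j)-F(\theta_j,\theta_i)\ge(1-C\delta)I\Delta.$$

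The labeled sets are missing from the main batch. Thus $\mathbb ES_i/(p'DL)$ differs from $F(\theta_i,\theta_j)$ by at most $C\eta t_0qI$, and similarly for $j$. By (3) and Lemma 7(c), $DJ\gtrsim n^{3/4}$, whereas $(t_0qDJ)^2=O_\delta(n^{1/2}\log^6n)$. Therefore
$$(t_0qDJ)^2\le DJ\le DJ\cdot\lambda J\Delta^2\le(DJ)^2L\Delta^2.$$
This says that $\eta t_0q\le\delta\Delta$, and so
$$\mathbb ES_i-\mathbb ES_j\ge(1-C\delta)\kappa\Delta.\tag{8}$$

*Tails.* Let $i\in\mathcal C$ and $|u|\le24\eta$. Expanding the exponential and using (6),
$$\mathbb Ee^{u\hat\xi_i}\le e^{\psi_e},\qquad \psi_e=u\mu_e+(1+C\eta)u^2I_e/2.$$
Since $L\eta^2=\delta^2$, we have $|L\psi_e|\le1$ and $(L\psi_e)^2\le C\delta^2Lu^2I_e$. Summing over unlabeled $e\ni i$,
$$\log\mathbb Ee^{uS_i}\le p'\sum_e(e^{L\psi_e}-1)\le p'\sum_e\big(L\psi_e+(L\psi_e)^2\big)\le u\,\mathbb ES_i+(1+C\delta)\frac{\kappa u^2}2.$$

Place a threshold between the smallest mean of a top candidate and the largest mean of a bottom candidate, dividing the gap (8) in the ratio $t:1-t$. Apply Chernoff's bound with $u=-t\Delta$ to top candidates and $u=(1-t)\Delta$ to bottom candidates. The probabilities of reaching the threshold are at most $e^{-t^2Q}$ and $e^{-(1-t)^2Q}$. A union bound finishes the proof. ∎

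## C Proof of Theorem 4

**Outline:** Lemmas 1 and 2 control the Borda counts. Lemma 3 shows that every informative band of scores lies in an accurately estimated group. Lemma 4 ties these groups to the boundary.

Given the earlier rounds, each unused $M$-set enters the current batch independently with probability $q$. Each lemma below holds outside an event of probability $O(n^{-4})$.

**Lemma 1.** *For every $i$ and every $G\subseteq[n]\setminus\{i\}$ with $\pi(G)\ge\rho/2$, at most $2\delta\pi(G)D$ labeled hyper-edges contain $i$ and meet $G$.*

*Proof.* Let $M\ge3$. A pair of items lies in $Dm/(n-1)=\binom{n-2}{M-2}\ge n-2$ sets, each labeled with probability at most $\delta$. By Chernoff's bound, every pair lies in at most $2\delta Dm/(n-1)$ labeled sets. Summing over the pairs $\{i,j\}$ with $j\in G$ gives the bound $2\delta m_GD$. Summing over all $j\ne i$ and dividing by $m$ gives the bound $2\delta D$.

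Let $M=2$. Then $J\ge n^{-1/4}/4$, so all labeled degrees are at most $2t_0qD=O_\delta(n^{1/2}\log^3n)$. On the other hand, $\pi(G)D\gtrsim_\delta n^{3/4}/\log^2n$. ∎

In each round we condition only on the earlier rounds, and assume the bound of Lemma 1 for the sets used so far.

**Lemma 2.** *In every round of Steps 1 and 2, for every current $(G,v)$ and $i\in G$,*
$$|\hat\beta(i)-\beta(i)|\le\frac\gamma2(\min\{1,\omega\}+\eta),$$
*where $\omega=\operatorname{osc}_G(\theta-v)$ and $\beta(i)=|G|^{-1}\sum_{j\in G}[\sigma(\theta_i-\theta_j)-\sigma(v_i-v_j)]$.*

*Proof.* Singletons are trivial. Otherwise put $G'=G\setminus\{i\}$, so that $\pi(G')\ge\rho/2$. At least $(1-e^{-m_{G'}})D\ge\pi(G')D/2$ sets contain $i$ and meet $G'$. By Lemma 1, at most a fraction $4\delta$ of them have been used. The expected number of records is thus $\mu\ge\delta^{-3}\log n/5$.

The partner in a uniform such set is uniform on $G'$. In a uniform unused one, its law is within total variation $4\delta$ of uniform. The summands $a_j$ of $\beta(i)$ satisfy $|a_j|\le\min\{1,\omega\}$ and $a_i=0$. By Bernstein's inequality, there are at least $\mu/2$ records, and the average of $a_j$ over them is within $C\delta\min\{1,\omega\}$ of its average over $G'$.

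Given the partners, Hoeffding's inequality bounds the remaining error by $C\sqrt{\log n/(\mu L)}\lesssim\sqrt\delta\,\eta$. These bounds fail with probability $O(n^{-10})$, and there are $O(n^3)$ cases. ∎

A *level* is a nonempty set $B=\{j:h\gamma\le\theta_j<(h+1)\gamma\}$, $h\in\mathbb Z$. With $x=e^{h\gamma}$, define its strength by
$$s(B)=\min\{1,m_Bx\}\ \text{ if }x\le1,\qquad s(B)=\min\{1,m_B\}/x\ \text{ if }x>1.$$
Call $B$ *informative* if $s(B)\ge\rho$. Note that $\pi(B)\ge s(B)$.

**Lemma 3.** *Every informative level is contained in a set that survives Step 1. Every surviving set has $\operatorname{osc}_G\theta\le0.1$ and, after Step 2, $\operatorname{osc}_G(\theta-v)\le\eta$.*

*Proof.* In Step 1, $|\hat\beta-\beta|\le\gamma$. On a level $B\subseteq G$, $\beta$ varies by at most $\gamma/4$, so $\hat\beta$ varies by less than $3\gamma$. Hence some child of $G$ contains $B$. That child is kept if $B$ is informative.

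Let $b(G)$ be the score ratio within $G$. Let $x\ge y$ be the extreme scores in a child $G'$. As $\beta$ varies by at most $8\gamma$ on $G'$,
$$8\gamma\ge\frac1{|G|}\sum_{j\in G}\frac{(x-y)w_j}{(x+w_j)(y+w_j)}\ge\frac{b(G')-1}{4|G|}\sum_{j\in G}\frac{\min\{y,w_j\}}{\max\{x,w_j\}}.$$
This gives $b(G')\le1+32\gamma\,b(G)$. If $|G'|\ge|G|/2$, keeping only $j\in G'$ also gives $1-1/b(G')\le64\gamma$.

When $b\le n$, the first inequality yields a ratio of at most $1.1$ after $t_1$ rounds. When $b>n$, each surviving chain of sets has a step that keeps at least half the items, and the second inequality yields the same bound.

In Step 2, put $u=\theta-v$ and suppose $\omega\le0.1$, as holds initially. By the mean value theorem, $4\beta(i)$ is the average of $4\sigma'(\zeta_j)(u_i-u_j)$ with $|\zeta_j|\le0.2$. Here $4\sigma'(\zeta_j)\in[0.99,1]$. So the updated $u_i$ is within $0.01\omega+2\gamma(\omega+\eta)$ of the old mean of $u$. The new oscillation is at most $(\omega+\eta)/10$. After $t_2$ rounds it is at most $\eta$. ∎

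**Lemma 4.** *We have $\theta\in\mathcal Z$. For all $z\in\mathcal Z$, all $j$ in an informative level, and all $i$,*
$$z_i-z_j+\theta_j\ge\min\{\theta_i,1\}-3\eta\quad\text{if }\theta_i\ge-1,$$
$$z_i-z_j+\theta_j\le\max\{\theta_i,-1\}+3\eta\quad\text{if }\theta_i\le1.$$

*Proof.* Given the panels, $X$ and $Y$ are each sums of independent $[0,1]$ variables. Let $\mu_X,\mu_Y$ be their means. Chernoff's bound and the inequality $a\log(a/\mu)-a+\mu\ge(\sqrt a-\sqrt\mu)^2$ give $\mathbb P(|\sqrt X-\sqrt{\mu_X}|>\tau)\le2n^{-9}$, and likewise for $Y$. Assume no such deviation occurs in any of the $O(n^4)$ cases.

If there are no panels, the constraint is vacuous. Otherwise, let a panel have true total score $V$ and estimated total $\hat V=\sum_{j\in P_e}e^{v_j}$. One ranking contributes $V/(w_i+V)$ to $\mu_X$ and $\hat Vw_i/(r(w_i+V))$ to $\mu_Y$. By Lemma 3, $f=\log(r\mu_Y/\mu_X)$ is within $\eta$ of $\theta_i-\theta_j+v_j$ for every $j\in G$. Since $f^-\le f\le f^+$, we get $\theta\in\mathcal Z$. Moreover,
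$$f^-\ge\log r+2\log\frac{(\sqrt{\mu_Y}-2\tau)_+}{\sqrt{\mu_X}+2\tau},\qquad f^+\le\log r+2\log\frac{\sqrt{\mu_Y}+2\tau}{(\sqrt{\mu_X}-2\tau)_+}.\tag{9}$$

Let $j\in B\subseteq G$, where $B$ is informative with parameter $x$. If $i\in G$, the claim follows from $\operatorname{osc}_G(z-\theta)\le2\eta$. Otherwise take $r=\max\{1,\lfloor\min\{m_B,1/x\}\rfloor\}$.

By Lemma 6, at least $c\pi(B)D$ sets $e\ni i$ have $|e\cap B|\ge\max\{1,m_B/2\}$. By Lemma 1 and Chernoff's bound, the last labeled batch contains $\gtrsim qD\pi(B)$ of them, for all such $B$ and $i$. Their panels have $V\asymp rx$ and $\hat V\asymp r$. Hence, if $|\theta_i|\le1$,
$$\min\{\mu_X,\mu_Y\}\gtrsim LqD\,\pi(B)\min\{rx,1/(rx)\}\gtrsim LqD\,s(B)\ge\frac{\log n}{\delta\eta^2}.$$
Both bounds in (9) are then within $\eta$ of $f$. This proves the claim when $|\theta_i|\le1$.

For fixed panels, both bounds in (9) are nondecreasing functions of $\theta_i$. Evaluating the first at $\theta_i=1$ and the second at $\theta_i=-1$ proves the other cases. ∎

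**Proof of Theorem 4:** By Lemmas 5(c) and 6, every level has $\Phi_i(B)\lesssim\ell\,s(B)$. Indeed, the only case in which an extra factor appears is $x>1$, $m_B>1$. That factor is $\min\{x,\log(1+m_B)\}\lesssim\ell$.

There are $O(\ell)$ levels containing an item with $|\theta_j|\le3\log n$. All other items together contribute at most $mn^{-3}$ to $\Phi_i$, because $\mathbb Eg(x)\le\min\{x,1/x\}$. So the union $U$ of the non-informative levels satisfies
$$\Phi_i(U)\le C\ell^2\rho+mn^{-3}\lesssim\delta J\quad\text{for all }i.\tag{10}$$
Raising $w_{K+1}$ to $1$ and applying Lemma 7 gives $\Phi_{K+1}([n])\ge J$. Hence an informative level exists.

Shift each $z\in\mathcal Z$ so that $z_K=0$. Lemma 4 with $i=K$ gives $|z_j-\theta_j|\le3\eta$ on informative levels. Applying it again gives:

- $|z_i-\theta_i|\le6\eta$ if $|\theta_i|\le1$;
- $z_i\ge1-6\eta$ if $\theta_i\ge1$;
- $z_i\le-1+6\eta$ if $\theta_i\le-1$.

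Thus $z_i\ge-6\eta$ for $i\le K$ and $z_i\le6\eta$ for $i\ge K$. It follows that $|z_{i_0}|\le6\eta$ and $|\theta_{i_0}|\le12\eta$. Acceptances and rejections are therefore correct. Candidates have $|z_i|\le18\eta$, so they lie in $\mathcal W$. This is (i).

Since $\theta\in\mathcal Z$, each $j\in\mathcal R\setminus\mathcal C$ has $|\hat\theta_j-(\theta_j-\theta_{i_0})|\le24\eta$. This gives (ii). For $j$ in an informative level, $z_j-z_{i_0}$ is always within $9\eta$ of $\theta_j-\theta_{i_0}$, so $j\in\mathcal R$. Now (10) gives (iii). ∎

## D Proof of Theorem 1

**Outline:** We leave a small fraction of the boundary items unknown, and reveal the clocks whenever two of them meet. This makes their data independent and adds negligible information. A change of measure then shows that top and bottom items are confused.

**Proof:** We may pass to subsequences throughout.

*Hard vectors.* Given $(k,k')$, put $s=k+k'$. Choose $(x,y)$ attaining (1) within a factor $1+o(1)$. Let $w^\circ$ have $K-k$ entries $x$, then $s$ entries $1$, then $n-K-k'$ entries $y$.

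If necessary, enlarge $[\log y,\log x]$ to length $\Delta$. Choose a subinterval $[a,a+\Delta]$ containing $0$. Put the two outer groups at the endpoints of the larger interval. Put $k$ of the middle items at $a+\Delta$ and $k'$ at $a$. The resulting vector lies in $\Omega(\Delta,b)$, and each log-score has moved by at most $\Delta$.

Declare $k_1\le k$ of the upper middle items and $k_0\le k'$ of the lower ones *free*. Reassign uniformly at random which $k_1$ free items are top, and reveal all other scores. Also reveal all clocks on hyper-edges containing two or more free items. Given the hyper-graph, the likelihood then factors over the free items. Let $P_{i,t}$ be the law of the data attached to $i$ when $\theta_i=a+t$.

Let $\kappa_i$ be the total information in these data at $w^\circ$. A revealed clock has information $1$, so
$$\mathbb E\kappa_i\le\lambda\min\Big\{1,\ I(w^\circ)+\frac{m(k_0+k_1)}{n-1}\Big\},\qquad\operatorname{Var}\kappa_i\le L\,\mathbb E\kappa_i.\tag{11}$$

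For $t,t'\in[0,\Delta]$, Taylor's formula writes the log-likelihood ratio of one observation as $(t-t')\xi+\frac12(t-t')^2A'$, with $0\le A'\le e^{2\Delta}A$. Here $\xi$ and $A$ are as in Lemma 5, evaluated at $t$. For a revealed clock $T$, the same holds with $A=w_iT$ and $\xi=1-A$. Hence, under $P_{i,t}$,
$$\mathbb E\log\frac{dP_{i,t}}{dP_{i,t'}}\le(1+o(1))\frac{\kappa_i(t-t')^2}2,\qquad\operatorname{Var}\log\frac{dP_{i,t}}{dP_{i,t'}}\lesssim\kappa_i(t-t')^2.\tag{12}$$

*Bounded signal.* Suppose $\lambda J\Delta^2$ is bounded. Take $k=k'=k_0=k_1=1$. By (11), (12) and Lemma 7, the two hypotheses have KL divergence $O(\lambda J\Delta^2)$. The Bretagnolle–Huber bound $P_e^*\ge\frac14e^{-\mathrm{KL}}$ gives $\liminf P_e^*>0$.

*Choice of free items.* Now let $N\le(1-\epsilon)N^*$. A maximizing pair in (2) satisfies
$$\kappa\Delta^2\le2(1-\epsilon)\Lambda(k,k'),\qquad\text{where }\kappa=\lambda J(k,k').\tag{13}$$
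The rest of the proof applies to any pair satisfying (13). If $s$ is bounded, the previous case applies. This cannot happen in (b), because there $\Lambda(k,k')\ge\Gamma J\to\infty$.

So let $s\to\infty$. Take $k_1=\lceil k/\log s\rceil$ and $k_0=\lceil k'/\log s\rceil$, replacing either by $1$ if it stays bounded. Then $k_0+k_1=o(s)$ and $\Lambda(k_1,k_0)\sim\Lambda(k,k')$.

We claim that $\mathbb E\kappa_i\le(1+o(1))\kappa$. If $ms/n\to\infty$, then $J(k,k')\to1$ by (1), and the claim follows from (11). If $ms/n$ is bounded, then $m=o(n)$, so $I(w^\circ)\sim J(k,k')$ by Lemma 7(a). Also $J(k,k')\gtrsim\min\{1,ms/n\}$ by Lemma 6. Thus the additional term in (11) is $o(J(k,k'))$.

Call a free item *good* if $\kappa_i\le(1+\epsilon/2)\kappa$, and let $\varphi$ be the fraction of free items that are good. Markov's inequality gives $\liminf\mathbb E\varphi\ge\epsilon/3$. If $dJ\to\infty$, then $L/\kappa\to0$, and Chebyshev's inequality gives $\mathbb E\varphi\to1$.

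It remains to show, for each fixed $\zeta\in(0,1/2)$, that the Bayes error given the hyper-graph is at least $\varphi-\zeta-o(1)$, uniformly. We may assume $\varphi\ge\zeta$. The argument is symmetric in top and bottom, so we may also assume $k_0\to\infty$.

*Change of measure.* Put $t=\Delta\sqrt{\log k_0/\Lambda(k_1,k_0)}$. For good $i$, (12) and (13) show that $\log(dP_{i,t}/dP_{i,0})$ has mean at most $(1-\epsilon/3)\log k_0$ and variance $O(\log k_0)$. By Chebyshev's inequality, it exceeds its mean by $C\sqrt{\log k_0/\zeta}$ with probability at most $\zeta/4$. Hence, for every event $E$ and large $n$,
$$P_{i,t}(E)\ge\zeta/2\quad\Longrightarrow\quad P_{i,0}(E)\ge k_0^{-1+\epsilon/4}.\tag{14}$$
If $k_1\to\infty$, the same holds with $P_{i,\Delta}$ and $k_1$.

Let $Z_i=\log(dP_{i,\Delta}/dP_{i,0})$. Draw a uniform good item $i$ with data from $P_{i,t}$, and let $z$ be a $(1-\zeta)$-quantile of $Z_i$. Then $\mathbb P(Z_i\ge z)\ge\zeta$ and $\mathbb P(Z_i\le z)\ge1-\zeta$.

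At least a fraction $\zeta/2$ of the good items have $P_{i,t}(Z_i\ge z)\ge\zeta/2$. Under the prior, at least $\zeta^2k_0/4$ of them are bottom, with probability $1-o(1)$. By (14) and independence, the number of bottom items with $Z_j\ge z$ tends to infinity in probability.

If $k_1\to\infty$, the same reasoning produces a top item with $Z_i\le z$, with probability $1-o(1)$. If $k_1=1$, then $t=\Delta$, and the top free item has $Z_i\le z$ with probability at least $\varphi(1-\zeta)$.

The posterior probability of a set $S$ of top free items is proportional to $\exp\sum_{i\in S}Z_i$. Swapping $i$ with any of the items $j$ above does not decrease it. So, with probability at least $\varphi-\zeta-o(1)$, the true set has posterior probability $o(1)$. A scheme outputs the true set while that set has posterior at most $\alpha$ with probability at most $\alpha$. The Bayes error is therefore at least $\varphi-\zeta-o(1)$. Average over the hyper-graph and let $\zeta\to0$. ∎

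## E Proofs of the Corollaries

**Corollary 1.** The expression in (1) is the probability of a union of three events, one for each score value. It is comparable to the sum of their probabilities. With $s=k+k'$, Lemma 6 gives
$$J(k,k')\asymp\min\Big\{1,\ \frac{Ms}n+\inf_{x,y}\Big(\frac{a_+}x+a_-y\Big)\Big\}.$$
Here we replaced $K-k$ by $K$ and $n-K-k'$ by $n-K$, which adds only $O(Ms/n)$.

For finite $b$, the infimum equals $\min_{1\le x\le b}(a_+/x+a_-x/b)\asymp(a_++a_-)/b+\sqrt{a_+a_-/b}$. For $b=\infty$, it is zero. Hence $J(k,k')\asymp\min\{1,M(s+\nu)/n\}$.

Finally, $\Lambda(1,1)=0$, $\Lambda(k,k')\asymp\log s$ for $s\ge3$, and $2\le\nu\le3n$. So
$$\Gamma\asymp\max_{3\le s\le n}\Big(1+\frac n{M(s+\nu)}\Big)\log s\asymp\log n+\frac{n\log\nu}{M\nu}.$$
All three claims follow. ∎

**Corollary 2.** Let $k=\lceil K/\log n\rceil$ and $k'=\lceil(n-K)/\log n\rceil$. Then $\Lambda(k,k')\sim\Lambda(K,k')\sim\Lambda(K,n-K)$.

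Also $J(k,k')\sim J$ and $J(K,k')\sim J(K,1)$. Indeed, if $M\le\sqrt{\log n}$, the differences are $O(M/\log n)$, while $J\ge1/(4b)$. Otherwise all four quantities tend to one, because $J\ge1-\mathbb E(1-\min_{1/b\le x\le b}g(x))^m$. This proves the formula for $\Gamma$.

For the converse under the gap condition of [1], apply Section D to the pair $(K,k')$, with $1-e^{-\Delta}=\Delta_K$. The hard vectors have $w_1=w_K$, so they belong to the class.

For achievability, put $x=w_1/w_K$. The logarithmic gap is at least $x\Delta_K$, so Theorem 3 applies with $\Delta=x\Delta_K$. If item $K+1$ is outside $\mathcal W$, we are done. Otherwise raise its score to $1$, and then raise the first $K+1$ scores to $x$. Lemmas 5(c) and 7 give $x^2I(w)\ge e^{-C\eta}J(K,1)$. At $1+\epsilon$ times the stated sample size, therefore, $Q\ge(1+\epsilon/2)\Lambda(K,n-K)$. Conclude as in Section A. ∎

## F Appendix

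### F.1 One ranking

Consider a PL ranking of a fixed set containing $i$. Let $\xi$ and $-A$ be the first and second derivatives of its log-likelihood in $\theta_i$. Let $I=\mathbb E\xi^2=\mathbb EA$.

**Lemma 5.**

*(a) $I=1-\mathbb E\prod_{j\ne i}(1-g(w_j/w_i))$.*

*(b) There is $W\ge\max\{|\xi|,A\}$ with $\mathbb EW^l\le l!\,4^lI$ for all $l\ge1$.*

*(c) Multiplying the scores by factors in $[1,a]$ multiplies $I$ by at most $a^2$. If all log-scores move by at most $u$, then $I$ changes by a factor of at most $e^{4u}$. For a fixed ranking, $A$ then changes by a factor of at most $e^{2u}$, and $\xi$ changes by at most $(e^{2u}-1)A$.*

*Proof.* Condition on the order of the other items, whose law does not involve $w_i$. Let $V_r$ be their total score from the $r$th onward, which is zero past the last. Let $h_r=w_i/(w_i+V_r)$, and let $R$ be the position of $i$. The PL product formula gives $\mathbb P(R=r)=h_r\prod_{s<r}(1-h_s)$. Hence
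$$\xi=1-\sum_{r\le R}h_r,\qquad A=\sum_{r\le R}h_r(1-h_r),\qquad I=\mathbb E(1-h_R)=\mathbb E\sum_rh_r\prod_{s\le r}(1-h_s).\tag{15}$$

(a) View the clock of $i$ as the first point of a Poisson process of rate $w_i$. By memorylessness, $1-h_R$ is the probability, given the history up to that point, that another clock rings before the second point. Rescale time by $w_i$.

(b) Let $U=\sum_rh_r\mathbf 1\{R>r\}$ and $W=U+1-h_R$. Then $\mathbb EU=I$ and $W\ge\max\{|\xi|,A\}$. Given the order of the others, $\sum_{s\ge r}h_s\mathbb P(R>s)\le2\mathbb P(R>r)$. Also
$$U^l\le l!\sum_{r_1\le\dots\le r_l}h_{r_1}\cdots h_{r_l}\mathbf 1\{R>r_l\}.$$
Summing out the last index repeatedly gives $\mathbb EU^l\le l!\,2^{l-1}I$. Finally, $\mathbb EW^l\le2^{l-1}(\mathbb EU^l+I)$.

(c) Raising $w_i$ by a factor of at most $a$ multiplies each $h_r$ by at most $a$ and lowers each $1-h_r$. By (15), $I$ grows by at most $a$.

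Raising the other scores multiplies each $g$ in (a) by at most $a$, since $g(x)/x$ is decreasing. The probability of a union of independent events then grows by at most $a$. To see this, retain each of the enlarged events independently with probability $1/a$. Scale invariance now gives the factor $e^{4u}$.

The last two claims hold because the logit of $h_r$ moves by at most $2u$, and $\sigma'(z+v)\le e^{|v|}\sigma'(z)$. ∎

### F.2 Competitors of equal score

**Lemma 6.** *Let $Z$ be binomial or hypergeometric with mean $\mu$, independent of $(T_1,T_2)$. Then $\mathbb P(Z\ge\max\{1,\mu/2\})\gtrsim\min\{1,\mu\}$, and*
$$1-\mathbb E(1-g(x))^Z\asymp\begin{cases}\min\{1,\mu x\},&x\le1,\\ \min\{1,\log(1+\mu)/x\},&x\ge1.\end{cases}$$

*Proof.* For $\mu\le2$, the first claim follows from $\mathbb P(Z\ge1)\ge1-e^{-\mu}$. For $\mu\ge2$, it follows from the Paley–Zygmund inequality and $\operatorname{Var}Z\le\mu$. By this claim and Jensen's inequality, it suffices to prove the second for a constant $Z=r\ge1$.

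The left side is then the probability that one of $r$ clocks of rate $x$ rings in $(T_1,T_2)$. It is at most $r\,\mathbb Eg(x)\le rx$. It is also at most the probability that $T_1$ precedes the last clock, which is at most $H_r/x$.

For the lower bound when $x\le1$, keep $r'=\min\{r,\lfloor1/x\rfloor\}$ clocks. The first of them rings in $(T_1,T_2)$ with probability $r'x/(1+r'x)^2\ge r'x/4$.

When $x\ge1$, keep the largest number $r'\le r$ of clocks with $H_{r'}\le x$. Then $H_{r'}\ge\min\{H_r,x/2\}$. Their maximum $U$ has $\mathbb EU=H_{r'}/x\le1$ and $\mathbb EU^2\le2(\mathbb EU)^2$. Jensen's inequality for the size-biased law gives
$$\mathbb P(T_1<U<T_2)=\mathbb EUe^{-U}\ge\mathbb EU\cdot e^{-\mathbb EU^2/\mathbb EU}\ge e^{-2}\,\mathbb EU.\qquad∎$$

### F.3 Random competitors

For a sorted vector with $w_K=1$, put $\tilde I(w)=1-\mathbb E\big(1-\frac1{n-1}\sum_{j\ne K}g(w_j)\big)^m$.

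**Lemma 7.**

*(a) $\big(1-\frac m{2(n-1)}\big)I(w)\le\tilde I(w)\le I(w)$.*

*(b) If $w_1/w_n\le b$ and $w_{K-k+1}=\dots=w_{K+k'}$, then $\tilde I(w)\ge J(k,k')$. In particular, $J(k,k')$ is nondecreasing in each argument.*

*(c) $J\ge1/(4b)$ and $J\gtrsim M/n$.*

*Proof.* (a) The upper bound is Maclaurin's inequality for the numbers $1-g(w_j)$, together with Lemma 5(a).

For the lower bound, note that $\tilde I$ corresponds to drawing $m$ competitors with replacement. Discard repeated draws. A uniform set of $r\le m$ competitors has a clock in $(T_1,T_2)$ with probability at least $(r/m)I(w)$, as one sees by subsampling a set of $m$. The expected number of distinct draws is at least $m-\binom m2/(n-1)$.

(b) Draw $x$ uniformly from the first $K-k$ scores and $y$ uniformly from the last $n-K-k'$, using $1$ for an empty list. Then $y\le1\le x\le by$. Since $u\mapsto1-(1-u)^m$ is concave, $\tilde I(w)$ is at least the average over $(x,y)$ of the expression in (1).

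(c) Use $1-(1-u)^m\ge u$ and $\mathbb Eg(x)=x/(1+x)^2\ge1/(4b)$ on $[1/b,b]$. For the second bound, keep only the term $g(1)$ in (1) and apply Lemma 6. ∎
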